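# An Elementary Proof of the Median Ball Theorem for Unimodal Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive and Hawkins (2005) stated that the median ball algorithm, with or without a fixed number of extra elemental starts, gives a high breakdown $\sqrt n$ consistent estimator of multivariate location and dispersion. This paper gives a short, self-contained proof for both the determinant and the volume criterion and for any fixed positive number of concentration steps. The proof needs no asymptotic theory for the minimum covariance determinant estimator or for reweighted estimators. High breakdown holds for data in general position. Consistency holds for unimodal elliptically contoured distributions with a covariance matrix, and the rate is $\sqrt n$ if fourth moments are finite. The original statement omits unimodality and fourth moments, and examples show that it is false if either is left out.

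**KEY WORDS:** breakdown, concentration, DGK estimator, minimum covariance determinant estimator, multivariate location and dispersion.

## 1 INTRODUCTION

In the *multivariate location and dispersion model*, cases $x_1,\dots,x_n\in\mathbb R^p$ are used to estimate a center $\mu$ and a positive multiple of a dispersion matrix $\Sigma$. A *pair* $\theta=(T,C)$ consists of a vector and a symmetric positive definite matrix. It assigns to the $i$th case the squared Mahalanobis distance
$$D_i^2(\theta)=(x_i-T)^TC^{-1}(x_i-T).$$

An *$h$-step* from $\theta$ retains the $h$ cases with the smallest distances, breaking ties in any way, and returns their sample mean and sample covariance matrix. A *concentration step* has $h=c_n$, where $c_n=n/2+O(\sqrt n)$. Fix $k\ge1$. The *attractor* of a start is the result of $k$ successive concentration steps. Singular starts are discarded.

The *median ball algorithm* (MBA) of Olive (2004) always uses the following two starts.

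1. The classical estimator $(\bar x,S)$. Its attractor is the *DGK estimator* (Devlin, Gnanadesikan and Kettenring 1981).
2. The result of a $c_n$-step from $(\mathrm{MED},I_p)$, where MED is the coordinatewise median. Its attractor will be called the *median ball attractor*.

A fixed number of further starts may be added, of two kinds.

3. The result of an $h_n$-step from $(\mathrm{MED},I_p)$, where $h_n=\alpha n+O(\sqrt n)$ and $0<\alpha<1$.
4. An *elemental start*: the classical estimator of $p+1$ cases whose indices are drawn independently of the data.

The algorithm returns an attractor $\theta_A=(T_A,C_A)$ that minimizes a criterion. This is either the *determinant criterion* $\det(C)$ or the *volume criterion*
$$\sqrt{\det(C)}\,[\mathrm{MED}(D_i^2(\theta))]^{p/2}. \tag{1.1}$$
The final dispersion estimator is
$$C_{MBA}=\frac{\mathrm{MED}(D_i^2(\theta_A))}{\chi^2_{p,0.5}}\,C_A, \tag{1.2}$$
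where $\chi^2_{p,0.5}$ is the median of the $\chi^2_p$ distribution.

The *breakdown value* of $(T,C)$ is the smallest fraction of the cases whose replacement can make $\|T\|+\|C\|+\|C^{-1}\|$ arbitrarily large. An estimator is *high breakdown* (HB) if this value is at least $1/2-o(1)$ for data in general position, meaning that every $p+1$ cases are affinely independent.

Olive and Hawkins (2005), hereafter OH, state in their Theorem 8 that $\theta_A$ is HB and $\sqrt n$ consistent for elliptically contoured data under either criterion. Their Theorem 9 adds elemental starts. (OH print the exponent in (1.1) as $p$, but describe the criterion as proportional to the volume of the median ellipsoid, which requires $p/2$.) Their result for regression, Theorem 10, is a separate statement and is not considered here.

The argument of OH rests on three substantial inputs:

- the large sample theory of the minimum covariance determinant (MCD) estimator (Butler, Davies and Jhun 1993);
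- the expansion of reweighted estimators (Lopuhaä 1999);
- the assertion, taken from Olive (2004), that concentration never removes the bias of the median ball start for nonspherical data.

Later accounts, such as Zhang, Olive and Ye (2012) and Olive (2017), also build on the MCD and reweighting theory.

This paper keeps the idea of OH that the DGK estimator beats every inconsistent attractor, but uses none of these inputs. A count of the cases in a thin shell shows that a sample step follows the corresponding population step. Two comparisons of an ellipsoid with a ball then show that a wrong start stays wrong and that a wrong attractor loses. The only limit theory needed is the law of large numbers and the inequalities of Markov and Chebyshev.

Section 2 gives these three facts, and Section 3 gives the theorem. Section 4 shows that the two assumptions added to the statement of OH cannot be omitted.

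## 2 PROPERTIES OF A CONCENTRATION STEP

**Assumption (E1):** The cases are iid copies of a random vector $x$ that has a finite covariance matrix and the density
$$f(z)=\det(\Sigma)^{-1/2}\,g\big((z-\mu)^T\Sigma^{-1}(z-\mu)\big).$$
Write $U=(x-\mu)^T\Sigma^{-1}(x-\mu)$, and let $r^2$ be its median.

**Assumption (E2), unimodality:** The function $g$ is nonincreasing on $(0,\infty)$, and $g(u)>g(v)$ whenever $0<u<r^2<v$.

**Assumption (E3):** $\mathbb E\|x\|^4<\infty$.

OH state only (E1), but their argument uses the other two. It needs unimodality for the MCD theory, and fourth moments for the $\sqrt n$ consistency of $S$. Assumption (E2) holds whenever $g$ is strictly decreasing where it is positive. It does not require $g$ to be continuous or bounded. Put
$$a=\mathbb E(U\mid U\le r^2)/p .$$
This is the constant $a_{MCD}$ of OH; see Cator and Lopuhaä (2010, Section 4).

An affine change of coordinates, applied to the data and to all pairs, commutes with every step and preserves the ranking of the attractors. So for the large sample theory replace $x$ by $\Sigma^{-1/2}(x-\mu)$. Then $f(z)=g(\|z\|^2)$, and the target is $(0,aI_p)$. In these coordinates, starts 2 and 3 are steps from the pair
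$$\big(\Sigma^{-1/2}(\mathrm{MED}-\mu),\ \Sigma^{-1}\big). \tag{2.1}$$
Call a pair *central* if it equals $(0,bI_p)$ for some $b>0$.

It is convenient to normalize distances by setting
$$q_\theta(z)=\det(C)^{1/p}(z-T)^TC^{-1}(z-T),\qquad F_\theta(s)=P(q_\theta(x)\le s).$$
The ellipsoid $\{q_\theta\le s\}$ has the same volume as the ball $\{\|z\|^2\le s\}$. For $s>0$ the two coincide exactly when $\theta$ is central. The criterion (1.1) equals $[\mathrm{MED}\,q_\theta(x_i)]^{p/2}$.

For $0<\alpha<1$, the *population step* $\Phi_\alpha(\theta)$ is the conditional mean and covariance matrix of $x$ given $q_\theta(x)\le t$, where $F_\theta(t)=\alpha$.

**Lemma 1 (See appendix for proof).** Let the cases be iid with a density. Suppose that $\theta_n\to\theta$ in probability, where $\theta$ is a fixed pair and $\theta_n$ may depend on the data. Let $\theta_n^+$ be the result of an $h_n$-step from $\theta_n$, where $h_n=\alpha n+O(\sqrt n)$ and $0<\alpha<1$.

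a) $\theta_n^+\to\Phi_\alpha(\theta)$ in probability. Also, for some constant $L$ and with probability tending to one,
$$|\mathrm{MED}\,q_{\theta_n}(x_i)-\mathrm{MED}\,q_\theta(x_i)|\le L\|\theta_n-\theta\|.$$

b) If (E1) and (E2) hold, $\theta$ is central and $\theta_n-\theta=O_P(n^{-1/2})$, then $\theta_n^+-\Phi_\alpha(\theta)=O_P(n^{-1/2})$.

Both parts remain true if a fixed number of the cases are held constant.

The next lemma is the key point. It replaces any study of the size or direction of the bias.

**Lemma 2 (See appendix for proof).** Under (E1) and (E2), $\Phi_\alpha(\theta)$ is central if and only if $\theta$ is central. If $\theta$ is central, then $\Phi_{1/2}(\theta)=(0,aI_p)$.

The last lemma handles both criteria at once.

**Lemma 3 (See appendix for proof).** Assume (E1) and (E2). Let $\theta=(T,C)$ be the conditional mean and covariance matrix of $x$ given a bounded set of probability $1/2$. If $\theta$ is not central, then $F_\theta(r^2)<1/2$ and $\det(C)>a^p$.

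**Remark 1.** Several of the ideas have earlier sources, although no result from these sources is assumed.

a) Lemma 1 is a crude form of the expansion of Lopuhaä (1999). Only an upper bound is needed, which is why counting suffices.

b) Lemma 2 applies the bathtub principle (Lieb and Loss 2001, Theorem 1.14) twice. It makes precise the persistence of bias asserted by Olive (2004). I know of no earlier proof by this route.

c) Lemma 3 is a version of the known uniqueness of the minimum volume ellipsoid and MCD functionals. See Davies (1987), Butler, Davies and Jhun (1993) and Tatsuoka and Tyler (2000). Writing a determinant as a mean distance follows Grübel (1988) and Rousseeuw and Van Driessen (1999).

d) The use of $p+1$ clean cases in the breakdown proof is standard (Lopuhaä and Rousseeuw 1991). Bounding the criterion by that of the median ball attractor follows OH.

## 3 THE MEDIAN BALL THEOREM

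The following theorem contains Theorems 8 and 9 of OH, with their hypotheses corrected.

**Theorem 4 (See appendix for proof).** Fix $k\ge1$. Use starts 1 and 2, any fixed number of starts of kinds 3 and 4, and either criterion.

i) For data in general position, $(T_A,C_A)$ and $(T_A,C_{MBA})$ have breakdown value at least $[\min(c_n,n-c_n)-p]/n$. Hence both are HB.

ii) Under (E1) and (E2), $(T_A,C_A)$ is consistent for $(\mu,a\Sigma)$, and $C_{MBA}$ is consistent for $(r^2/\chi^2_{p,0.5})\Sigma$. If $\Sigma$ is not a multiple of $I_p$, then $(T_A,C_A)$ equals the DGK estimator with probability tending to one.

iii) If (E3) also holds, then the errors of $T_A$, $C_A$ and $C_{MBA}$ are $O_P(n^{-1/2})$.

## 4 EXAMPLES

These examples are not used in proving Theorem 4. They show that Theorem 8 of OH is false under (E1) alone, for both criteria and every fixed $k\ge1$. Each uses starts 1 and 2 with $p=2$ and $\Sigma=\mathrm{diag}(2,1)$, and is described in the standardized coordinates.

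**Example 1: unimodality cannot be omitted.** Spread mass $2/5$ uniformly on the disc $\|z\|\le\epsilon$, and mass $3/5$ uniformly on the ring $1\le\|z\|\le1+\epsilon$. Then (E1) and (E3) hold. The pair (2.1) converges in probability to $(0,\mathrm{diag}(1/2,1))$, and Lemma 1a gives the large sample limits of both attractors.

As $\epsilon\to0$, the distribution tends weakly to the one with mass $2/5$ at the origin and mass $3/5$ uniform on the unit circle. The DGK limit tends to $(0,I_2/10)$, and the median of its $q$ tends to $1$.

Now take $\theta=(0,\mathrm{diag}(s_1,s_2))$ with $s_1<s_2$. Under the limiting distribution, its ellipse of probability $1/2$ contains the origin and the two arcs within $15^\circ$ of the vertical axis. Integration gives
$$\Phi_{1/2}(\theta)=\theta^*=\big(0,\ \mathrm{diag}(1-b,\,1+b)/10\big),\qquad b=3/\pi .$$
The limiting distribution function of $q_\theta$ is continuous and strictly increasing at its median. So the medians and population steps converge as $\epsilon\to0$, also along pairs tending to $\theta$. Since $\theta^*$ again has $s_1<s_2$, the limit of the median ball attractor tends to $\theta^*$.

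The determinant for $\theta^*$ is $(1-b^2)/100<1/100$, and the median of $q_{\theta^*}$ is
$$(1-b\cos30^\circ)/\sqrt{1-b^2}\approx0.58<1 .$$
For small fixed $\epsilon$, both criteria therefore select the median ball attractor with probability tending to one. Its limit is not central, so $C_A$ is not consistent for any multiple of $\Sigma$.

**Example 2: fourth moments cannot be omitted.** Let $x$ have the bivariate $t$ distribution with 3 degrees of freedom. Then (E1) and (E2) hold, so $\theta_A$ is the DGK estimator with probability tending to one. This estimator inherits the slow rate of $S$, by the mechanism found by He and Portnoy (1992) and Lopuhaä (1999).

For a pair $\theta$, put $H=C/\sqrt{\det C}-I_2$ and $\delta=\delta(\theta)=\|T\|+\|H\|$. As $\delta\to0$ we have $\mathrm{tr}\,H=O(\delta^2)$. The boundary of the ellipse of probability $1/2$ lies, in the unit direction $u$, at radius
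$$r+u^TT+\tfrac r2\,u^THu+O(\delta^2).$$
There is no first order constant term, because the probability is fixed and the two displayed corrections average to $O(\delta^2)$ over $u$. Integration in polar coordinates gives
$$\Phi_{1/2}(\theta)=\big(2\pi r^2g(r^2)\,T,\ \ aI_2+\tfrac\pi2r^4g(r^2)\,H\big)+O(\delta^2).$$
Hence $\delta(\Phi_{1/2}(\theta))\ge\kappa\,\delta(\theta)$ for some $\kappa>0$ and all small $\delta(\theta)$.

Consider monomials of degree at most two, multiplied by indicators of ellipses inside a fixed disc. They form a bounded VC class, so their sample means are uniformly within $O_P(n^{-1/2})$ of their expectations (van der Vaart and Wellner 1996, Sections 2.5–2.6). If $\theta_n$ converges to a central pair, its ellipse of probability $1/2$ thus contains $n/2+O_P(\sqrt n)$ cases. This set of cases and the retained set are nested, so $\theta_n^+=\Phi_{1/2}(\theta_n)+O_P(n^{-1/2})$. After $k$ steps,
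$$\delta(\theta_A)\ge\kappa^k\,\delta(\bar x,S)-O_P(n^{-1/2}).$$

The product $Y$ of the two coordinates of $x$ is symmetric, and $P(|Y|>y)$ is asymptotic to a positive multiple of $y^{-3/2}$. So $n^{1/3}S_{12}$ converges in law to a nondegenerate stable distribution of index $3/2$ (Feller 1971, Section XVII.5). Therefore $\sqrt n\,\delta(\theta_A)\to\infty$ in probability, and $\theta_A$ is not $\sqrt n$ consistent.

## 5 CONCLUSIONS

The proof separates the roles of the assumptions. General position gives the breakdown bound. Unimodality makes both criteria reject every inconsistent attractor. Fourth moments are used only for the rate of the classical start.

The argument also shows how to check further starts. A start that converges in probability to a noncentral pair is eventually rejected. A start that is $\sqrt n$ consistent for a central pair is harmless. Thus a fixed number of starts of either type can be added without changing the consistency or the rate. Nothing is claimed when the number of starts or of steps grows with $n$.

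## APPENDIX: MATHEMATICAL PROOFS

**Proof of Lemma 1.** Choose $t$ and $R$ with $F_\theta(t)=\alpha$ and $F_\theta(R)>\max(\alpha,1/2)$. The ellipsoids $\{q_\eta\le R+1\}$ lie in one bounded set for all pairs $\eta$ near $\theta$, and $q_\eta(z)$ is smooth in $(\eta,z)$. So there is an $L$ such that, for $\eta$ near $\theta$,
$$|q_\eta(z)-q_\theta(z)|\le L\|\eta-\theta\|\quad\text{whenever }\min(q_\eta(z),q_\theta(z))\le R+1. \tag{A.1}$$
With probability tending to one, more than $\max(h_n,n/2+1)$ cases have $q_\theta\le R$, and hence $q_{\theta_n}\le R+1$. On this event the retained cases lie in a fixed bounded set. Moreover, truncating both lists of $q$ values at $R+1$ leaves their medians unchanged. The truncated lists differ termwise by at most $L\|\theta_n-\theta\|$, which proves the claim about medians.

Let $J$ index the retained cases, and put
$$J_0=\{i:q_\theta(x_i)\le t\},\qquad J_1=\{i:q_{\theta_n}(x_i)\le t\},\qquad N=|J_0\triangle J_1| .$$
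One of $J$ and $J_1$ contains the other, and $|J_0|$ is binomial$(n,\alpha)$. Hence
$$|J\triangle J_0|\le\big|h_n-|J_1|\big|+N\le\big|h_n-|J_0|\big|+2N=2N+O_P(\sqrt n).$$
By Chebyshev's inequality, the averages of $x_i$ and $x_ix_i^T$ over $J_0$ are within $O_P(n^{-1/2})$ of the conditional moments that define $\Phi_\alpha(\theta)$. The cases in $J\cup J_0$ are bounded, so
$$\theta_n^+-\Phi_\alpha(\theta)=O_P(N/n+n^{-1/2}).$$

It remains to bound $N$. If $\delta$ is small and $\|\theta_n-\theta\|\le\delta$, then (A.1) puts all $N$ cases in the *nonrandom* shell $\{|q_\theta-t|\le L\delta\}$. Let $w(\delta)$ be the probability of this shell. Markov's inequality gives
$$P(N/n>\epsilon)\le P(\|\theta_n-\theta\|>\delta)+w(\delta)/\epsilon .$$
Since $w(\delta)\to0$ as $\delta\to0$, part a) follows.

In part b), the shell has volume $O(\delta)$ and stays away from the origin, so $f$ is bounded on it and $w(\delta)=O(\delta)$. Taking $\delta=Mn^{-1/2}$ and $\epsilon=M^2n^{-1/2}$ with $M$ large gives $N/n=O_P(n^{-1/2})$.

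Holding finitely many cases constant changes each count by only $O(1)$. QED

**Proof of Lemma 2.** Let $E=\{q_\theta\le t\}$ and $B=\{\|z\|^2\le s\}$ each have probability $\alpha$. By symmetry, the conditional mean and covariance matrix on $B$ are $(0,b_0I_p)$ for some $b_0>0$, and $b_0=a$ when $\alpha=1/2$. This settles the case of central $\theta$.

Conversely, suppose that the conditional mean and covariance matrix on $E$ are $(0,bI_p)$. The conditional means of $q_\theta$ on $E$ and $B$ are then $q_\theta(0)+\tau b$ and $q_\theta(0)+\tau b_0$, where $\tau=\det(C)^{1/p}\,\mathrm{tr}(C^{-1})>0$. Since $P(E)=P(B)$,
$$\alpha\tau(b_0-b)=\int(1_B-1_E)(q_\theta-t)\,dP\ge0,$$
$$\alpha p(b-b_0)=\int(1_E-1_B)(\|z\|^2-s)\,dP=\int_{E\triangle B}\big|\|z\|^2-s\big|\,dP\ge0 .$$
Thus $b=b_0$ and $P(E\triangle B)=0$. Because $g$ is nonincreasing and $P(B)<1$, the density is positive on a ball larger than $B$. The convex bodies $E$ and $B$ agree almost everywhere in that ball, so they are equal. Hence $\theta$ is central. QED

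**Proof of Lemma 3.** Put $F(s)=P(\|x\|^2\le s)$, $E=\{q_\theta\le s\}$ and $B=\{\|z\|^2\le s\}$. The sets $B\setminus E$ and $E\setminus B$ have equal volume, which is positive for $s>0$ because $\theta$ is not central. The density at any point of the first is at least the density at any point of the second. Hence $F_\theta(s)\le F(s)$.

For $s=r^2$, the comparison of densities is strict almost everywhere by (E2). So $F_\theta(r^2)<F(r^2)=1/2$, and by continuity $F_\theta<F$ near $r^2$.

Let $V$ be the set of probability $1/2$ that defines $\theta$. Then $P(q_\theta>s\mid V)\ge1-2F_\theta(s)$, and so
$$p\det(C)^{1/p}=\mathbb E(q_\theta\mid V)\ge\int_0^{r^2}(1-2F_\theta(s))\,ds>\int_0^{r^2}(1-2F(s))\,ds=pa .$$
QED

**Proof of Theorem 4 ii) and iii).** We use the standard consequence of Chebyshev's inequality that a sample median is $\sqrt n$ consistent when the density is bounded away from zero near the population median. By (E2), this applies to $U$ and to each original coordinate of $x$.

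Every attractor comes from a *seed* by a fixed number of steps, the last of which is a concentration step. There are three kinds of seed.

- The classical estimator converges to a central pair, with error $O_P(n^{-1/2})$ under (E3).
- The pair (2.1) equals $(0,\Sigma^{-1})+O_P(n^{-1/2})$. Its limit is central only if $\Sigma$ is a multiple of $I_p$.
- For a given elemental start, relabel the sample so that its cases come first, and condition on them. The seed is then a constant pair. Almost surely it is nonsingular and has nonzero mean, so it is not central.

By Lemma 1a, each attractor converges in probability to the pair obtained by applying the population steps to the limit of its seed.

If the limit of the seed is central, Lemma 2 shows that the attractor converges to $(0,aI_p)$. Under (E3), its error is $O_P(n^{-1/2})$ by Lemma 1b. In particular, the determinant of the DGK estimator tends to $a^p$, and the median of its $q$ values tends to $r^2$.

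If the limit of the seed is not central, then by Lemma 2 neither is the limit $\theta=(T,C)$ of the attractor. Lemma 3 gives $\det(C)>a^p$ and $F_\theta(s)<1/2$ for some $s>r^2$. By the law of large numbers and Lemma 1a, the median of the $q$ values of this attractor is at least $s-o_P(1)$. So under either criterion it loses to the DGK estimator with probability tending to one. For an elemental start, dominated convergence removes the conditioning.

The number of attractors is fixed. Hence, with probability tending to one, the winner is among those whose seeds have central limits. This proves all claims about $(T_A,C_A)$. Finally,
$$C_{MBA}=\frac{\mathrm{MED}\,q_{\theta_A}(x_i)}{\chi^2_{p,0.5}}\cdot\frac{C_A}{\det(C_A)^{1/p}}, \tag{A.2}$$
and Lemma 1a gives $\mathrm{MED}\,q_{\theta_A}(x_i)=r^2+O_P(n^{-1/2}+\|\theta_A-(0,aI_p)\|)$. The claims about $C_{MBA}$ follow. QED

**Proof of Theorem 4 i).** Work in the original coordinates, write $c=c_n$, and replace at most $\min(c,n-c)-p-1$ cases. Call the remaining cases *clean*. There are at least $\max(c,n/2+1)$ of them, and any set of at least $\min(c,n/2)$ cases contains $p+1$ of them. Below, "bounded" means bounded uniformly over the replacements.

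Every concentration step returns a matrix with bounded inverse. Indeed, the centered sum of squares matrix of the retained cases dominates that of $p+1$ clean cases, which is one of finitely many positive definite matrices.

If $T$, $C$ and $C^{-1}$ are bounded, then so are the distances of the clean cases. Hence so are the $c$ smallest distances, and therefore the retained cases. Starting from the bounded pair $(\mathrm{MED},I_p)$, induction shows that the median ball attractor has bounded $T$, $C$ and $C^{-1}$. Both of its criteria are then bounded, so the criterion of $\theta_A$ is bounded.

It follows that $q=q_{\theta_A}$ is bounded at $p+1$ clean cases $y_0,\dots,y_p$. For the volume criterion, this is because at least $n/2$ values of $q$ are at most their median. For the determinant criterion, it is because the values of $q$ on the last retained set $J$ sum to $(c-1)p\det(C_A)^{1/p}$.

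Write $q(z)=\|G(z-T_A)\|^2$, where $G=\det(C_A)^{1/(2p)}C_A^{-1/2}$. The vectors $y_j-y_0$ form one of finitely many bases and have bounded images under $G$, so $G$ is bounded. Since $\det G=1$, so is $G^{-1}$. Hence $T_A$ and the condition number of $C_A$ are bounded.

To bound $C_A$, it now suffices to bound it in one direction. Let $y$ be the clean case with the largest distance in the step that selected $J$. There are at least $c$ clean cases, so the cases in $J$ lie in the distance ellipsoid through $y$, and thus on one side of its tangent plane at $y$. That is, for some unit vector $u$, the numbers $w_i=u^T(x_i-y)$, $i\in J$, are nonnegative. Therefore
$$(c-1)\,u^TC_Au\le\sum_{i\in J}w_i^2\le\Big(\sum_{i\in J}w_i\Big)^2\le c^2\|T_A-y\|^2,$$
which is bounded. So $T_A$, $C_A$ and $C_A^{-1}$ are all bounded.

Finally, the median of the $q$ values is bounded above because the clean cases are a majority. It is bounded away from zero because $G^{-1}$ is bounded and two distinct clean cases have $q$ values at most the median. By (A.2), $C_{MBA}$ and its inverse are bounded. QED
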